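# The sample complexity of convex n-hedron classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Vapnik-Chervonenkis dimension $h$ of a classifier family determines how many examples are needed to learn it, provided that the learner may return any function. A convex $n$-hedron classifier gives one label to an intersection of $n$ halfspaces of $\mathbb{R}^d$ and the other label to the remaining points. This paper asks how many examples are needed if the returned function must itself be a convex $N$-hedron classifier. The examples are noise-free, $n\ge2$, and factors depending only on $d$ are ignored.

For $N=n$ the answer is determined in every dimension $d\ge2$. The unrestricted optimum $(h+\ln(1/\delta))/\varepsilon$ increases by $\ln(1/\varepsilon)/\varepsilon$ in the plane and by $n\ln(1/\varepsilon)/\varepsilon$ in higher dimensions. The main result is that linearly many facets remove this term: $n+1$ in the plane, $O(n)$ for $d=3$, and $2(d+1)n$ for $d\ge4$. For $n\ge d$ the order $dn$ cannot be improved.

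## 1 Introduction

Throughout the paper an *$n$-hedron* is a set of the form

$$\{\mathbf x\in\mathbb{R}^d:\ \mathbf w_i^T\mathbf x+b_i\ge0\ \text{ for } 1\le i\le n\}.$$

It may be unbounded, and repeated or trivial inequalities are allowed. Following Takács [1], MIN$(d,n)$ consists of the classifiers that are $+1$ exactly on an $n$-hedron, and MAX$(d,n)$ of those that are $-1$ exactly on an intersection of $n$ open halfspaces. The members of their union MINMAX$(d,n)$ are the *convex $n$-hedron classifiers*. The label of the convex region is the *inner* label, and the other one is the *outer* label.

We assume $n\ge2$ and write $h$ for the Vapnik-Chervonenkis (VC) dimension of MINMAX$(d,n)$. Takács [1] proved that $h=2n+2$ for $d=2$. It is also known that $h=\Theta(n)$ for $d=3$ [2], and that $h=\Theta(dn\log n)$ for $d\ge4$ [3, 4]. The last two results concern MIN$(d,n)$, and they carry over by Assouad's lemma [5].

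In [1] the purpose of computing $h$ is to bound the error probability of a trained convex classifier. Here we look for the best possible such bound in the noise-free case. A *rule* receives $m$ independent points from an unknown distribution $\mu$, labeled by an unknown member of MINMAX$(d,n)$. It returns a member of MINMAX$(d,N)$, and it may be randomized. The *sample complexity* $M=M_d(n,N,\varepsilon,\delta)$ is the least $m$ for which some rule, for every target and every $\mu$, has error probability at most $\varepsilon$ with probability at least $1-\delta$. For $N\ge n$ and $\varepsilon,\delta\le1/100$ the classical bounds [3, 6] are

$$\Omega\Big(\frac{h+\ln(1/\delta)}{\varepsilon}\Big)\le M\le O\Big(\frac{h\ln(1/\varepsilon)+\ln(1/\delta)}{\varepsilon}\Big).\tag{1}$$

The lower bound holds even if the rule may return any function. Hanneke [7] attained it with a majority vote, but a vote of polyhedra is in general not convex. Bousquet, Hanneke, Moran and Zhivotovskiy [8] proved that the support vector machine attains it for a single halfspace. They also showed that for some families a logarithm is unavoidable if the output has to belong to the family. Set cover methods [3, 9] return polyhedra with more than $n$ facets in order to save running time, and their error bounds keep the logarithm. To our knowledge it was not known whether a convex classifier with $O_d(n)$ facets can be optimal. We prove the following:

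**Theorem 1.** *Let $d\ge2$, $N\ge n\ge2$ and $0<\varepsilon,\delta\le1/100$. In each of the cases listed below,*

$$M=\Theta_d\Big(\frac{h+\Lambda\ln(1/\varepsilon)+\ln(1/\delta)}{\varepsilon}\Big),$$

*where*

$$\Lambda=\begin{cases}1&\text{if } d=2,\ N=n,\\ 0&\text{if } d=2,\ N\ge n+1,\\ n&\text{if } d\ge3,\ N\le 7n/6,\\ n&\text{if } n\ge d\ge3,\ N\le dn/30,\\ 0&\text{if } d=3,\ N\ge C_0n,\\ 0&\text{if } d\ge4,\ N\ge2(d+1)n.\end{cases}$$

*Here $C_0$ is an absolute constant, and the constants in $\Theta_d$ depend only on $d$.*

Thus in every fixed dimension a single convex polyhedron with linearly many facets is, up to a constant factor, as good as any classifier. For $n\ge d$ the number of facets needed for this is $\Theta(dn)$. The theorem does not locate the threshold more precisely for $d\ge3$, and it makes no claim about running time.

The main step is geometric (Theorem 2). Among sufficiently many polyhedra that avoid a given finite set, a few can be merged into one polyhedron that has linearly many facets, still avoids the set, and omits a point only if two of the merged polyhedra omit it. The proof also gives a Kirchberger-type theorem for polyhedra (Corollary 1).

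## 2 Concepts for the proof

A *labeled set* is a pair $(A,B)$ of disjoint finite sets of *inner* and *outer* points. A polyhedron *separates* it if it contains $A$ and avoids $B$. On finite sets open and closed halfspaces are interchangeable. All choices made by our rules can be made semialgebraically, so they are measurable.

We use the following standard facts about a set family of VC dimension at most $v$.

- It has at most $\sum_{i\le v}\binom ki\le(k+1)^v$ traces on $k$ points (Sauer's lemma).
- Let $\varepsilon m\ge8$. The probability that some member of measure at least $\varepsilon$ avoids a sample of size $m$ is at most $2\cdot2^{-\varepsilon m/2}$ times the expected number of traces on a sample of size $2m$ (the double sampling argument, see [3]).
- Every distribution on a finite set has an *$\eta$-net* of size $O((v/\eta)\ln(2/\eta))$, that is, a subset meeting every member of measure at least $\eta$ [10]. For halfspaces of $\mathbb{R}^3$ size $O(1/\eta)$ suffices [11].

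**Definition 1.** A *$(k,L)$-gadget* is a labeled set $(A,B)$ together with $K$ disjoint nonempty subsets of equal size, called *traps*, that do not cover it. The following conditions are required:

1. After deleting any one trap, the remaining points can be separated by a $k$-hedron.
2. Separating the whole set takes at least $L$ halfspaces.
3. The convex hull of $B$ contains a point of $A$.

In gadgets the inner points have label $+1$. Condition 3 is one half of the tangled position of [1]. It ensures that every MAX classifier makes an error on the gadget.

**Definition 2.** Consider a deterministic rule that depends only on the set of examples and classifies all of them correctly. It is *$\ell$-stable* if every sample has a subset of at most $\ell$ examples such that all subsamples containing this subset give the same output.

For $m\ge2\ell$, an $\ell$-stable rule has error probability above $\varepsilon$ with probability at most

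$$4^\ell e^{-\varepsilon m/4}.\tag{2}$$

We recall the argument of [8]. Split the sample into $2\ell$ nearly equal parts. The output coincides with the output on the union of some $\ell$ parts, and it is correct on the other parts, which contain at least $m/4$ examples. Now take a union bound over the choice of the $\ell$ parts.

**Definition 3.** The *consensus* of an indexed family of sets is the set of points that belong to all members with at most one exception.

Enlarging the family can only shrink its consensus. The following observation is a form of the projection of votes to halfspaces discussed in [8]. We call it *merging*.

- If $d+2$ closed halfspaces of $\mathbb{R}^d$ all avoid a finite set $X$, then some closed halfspace avoids $X$ and contains their consensus.

Indeed, any $d+1$ points of the consensus lie together in one of the halfspaces. By Carathéodory's theorem, the closed convex hull of the consensus lies in the union of the halfspaces. Hence it is disjoint from $\operatorname{conv}(X)$, and the two hulls can be strictly separated.

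## 3 The proof

We start with the lower bounds. By (1) it is enough to show that $M=\Omega_d(\Lambda\ln(1/\varepsilon)/\varepsilon)$. Since $\Lambda\le h$, we may assume that $\varepsilon$ is smaller than a constant depending on $d$. The first lemma is a coupon collector argument of the kind used in [8].

**Lemma 1.** *Let a labeled set in $\mathbb{R}^d$ consist of $G$ disjoint groups of at most $u$ points. Let each group contain $K$ disjoint traps of size $b$, and let some point belong to no trap. Assume that*

- *after deleting any one trap from each group, the rest can be separated by an $n$-hedron;*
- *every member of* MINMAX$(d,N)$ *makes an error in at least $G/15$ groups.*

*If $K$ exceeds an absolute constant and $\varepsilon\le1/(30u)$, then $M>G\ln K/(120b\varepsilon)$.*

*Proof.* Delete a uniformly random trap from each group, independently. Give mass $\alpha=30\varepsilon/G$ to each remaining point, and add the unused mass to a fixed point outside the traps. Suppose that $m\le\ln K/(4b\alpha)$.

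We have $b\alpha\le1/K\le1/2$. So the sample misses a given undeleted trap with probability $(1-b\alpha)^m\ge K^{-1/2}$. Let $Z$ be the number of such missed traps in a given group. Its mean is $a\ge(K-1)K^{-1/2}$. Its variance is at most $a$, because the events are negatively correlated. By Chebyshev's inequality, $\mathbb E[1/(1+Z)]\le6/a\le1/100$ for large $K$.

In each group where the returned classifier errs, select a misclassified point. Given the sample, the deleted trap of the group is uniformly distributed among its $1+Z$ unseen traps. Therefore the expected number of selected points that were deleted is at most $G/100$. With probability at least $0.7$ this number is below $G/30$. In that case the error probability exceeds $\alpha G/30=\varepsilon$. The same holds with probability at least $0.7$ for some fixed choice of the deleted traps. □

**Lemma 2.** *Let $k\ge2$, $t\ge1$ and $K=kt+1$. The plane contains a $(k,k+1)$-gadget with $2K$ points and $K$ traps of size 1.*

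*Proof.* The outer points are the vertices $x_1,\dots,x_K$ of a regular polygon inscribed in the unit circle. Each of them is a trap. The inner points are the midpoints of the chords $x_jx_{j+t}$, with indices modulo $K$. Their distance from the center is $\cos(\pi t/K)>0$.

A halfplane containing the inner points excludes a run of at most $t$ consecutive vertices, so $k$ halfplanes are not enough. Conversely, any run of $t$ vertices can be cut off by a line whose distance from the center is between $\cos(\pi t/K)$ and $\cos(\pi(t-1)/K)$. After deleting one vertex, the others form $k$ such runs. □

This settles the lower bound for $d=2$ and $N=n$. If $\ln(1/\varepsilon)\le n$, it follows from (1). Otherwise, since $\varepsilon$ is small, there is a $K\equiv1\pmod n$ between $1/(120\varepsilon)$ and $1/(60\varepsilon)$. Lemma 1 with $G=1$ then gives $M=\Omega(\ln(1/\varepsilon)/\varepsilon)$.

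One additional dimension allows us to place many independent gadgets side by side.

**Lemma 3.** *Let $(A,B)$ be a labeled set in $\mathbb{R}^p$ whose separation takes at least $L$ halfspaces. One can place $G$ affine copies of it in $\mathbb{R}^{p+1}$, and add $p+1$ inner points called guards to each copy, with the following properties.*

*(a) For any $k$-hedra $P_1,\dots,P_G$ of $\mathbb{R}^p$, some $Gk$-hedron contains all guards and has the same trace on the $g$-th copy as $P_g$, for every $g$.*

*(b) An $N$-hedron separates at most $N/L$ of the guarded copies.*

*Proof.* Take $G$ distinct tangent hyperplanes of the unit ball. In the $g$-th one choose a $p$-simplex $\Delta_g$ around the point of tangency. Make it so small that it lies strictly on the ball's side of the other tangent hyperplanes. Put the $g$-th copy into the relative interior of $\Delta_g$.

Translate $\Delta_g$ slightly toward the center, and let the guards be the vertices of the translate $\Delta_g'$. For a small translation, $\Delta'_g$ lies strictly on the ball's side of all $G$ hyperplanes. It also meets each of the finitely many segments that join a point of the $g$-th copy to a point of another copy.

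For (a), extend each defining affine function of $P_g$ to $\mathbb{R}^{p+1}$. Add to it a large multiple of an affine function that vanishes on the $g$-th hyperplane and is positive at the center.

For (b), suppose that the $g$-th guarded copy is separated. At least $L$ of the $N$ halfspaces exclude an outer point of this copy. They contain $\Delta_g'$, so they exclude no point of another copy. □

The next gadget produces the factor $d$.

**Lemma 4.** *For $r\ge1$ and $K\ge2$ there is a $(3r,\,r(r+2))$-gadget in $\mathbb{R}^{4r+2}$ with $K$ traps. The size of its traps depends only on $r$, and it has $K^{O_r(1)}$ points.*

*Proof.* Identify $x\in\mathbb{R}^{r+1}$ with the polynomial $x(t)$ of degree at most $r$ that has these coefficients. Put

$$\rho=(r+1)K^r,\qquad \sigma=(r+1)\rho(K+1)^r+1.$$

Let $A=\{0\}\cup\{-1,1\}^{r+1}$, and let $B$ be the set of integer points with $\|x\|_\infty=\sigma$. Each of the slabs $\{x:|x(i)|\le\rho\}$, $1\le i\le K$, contains $A$. By Lagrange interpolation, a point lying in $r+1$ slabs has $\|x\|_\infty<\sigma$. So every point of $B$ lies in at most $r$ slabs.

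Separating $(A,B)$ takes at least $r+2$ halfspaces. Indeed, an $(r+1)$-hedron containing $A$ has a nonzero recession direction $v$, which we scale to $\|v\|_\infty=\sigma$. The polyhedron contains $v+[-1,1]^{r+1}$, and rounding $v$ gives a point of $B$ in this cube.

Apply Lemma 3 with $r$ copies. We obtain a labeled set $(A',B')$ in $\mathbb{R}^{r+2}$ whose separation takes at least $r(r+2)$ halfspaces, and $|A'|$ depends only on $r$. The slabs give $2r$-hedra $P_1,\dots,P_K$ containing $A'$, such that every point of $B'$ lies in at most $r$ of them.

Now append coordinates $y=(y_1,\dots,y_r)$, where each $y_l\in\mathbb{R}^3$ is viewed as a quadratic polynomial. Let $v_i(t)=(t-i)^2-1/2$. Let $Y_i$ consist of the $r$ vectors that have $rv_i$ in one block and zeros in the others, and put $Y=\{0\}\cup Y_1\cup\dots\cup Y_K$. If $x\in B'$ lies exactly in $P_{i_1},\dots,P_{i_j}$, define

$$y(x)=(v_{i_1},\dots,v_{i_j},0,\dots,0).$$

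Note that $y(x)\in\operatorname{conv}(Y)$. The gadget has inner set $A'\times Y$, outer points $(x,y(x))$ for $x\in B'$, and traps $A'\times Y_i$. We check the three conditions.

1. The inequalities of $P_i$, together with $y_l(i)\ge0$ for $1\le l\le r$, define a $3r$-hedron. It avoids the outer points and contains all inner points outside the $i$-th trap.
2. Suppose that the halfspace $\mathbf a^Tx+\mathbf b^Ty\le c$ contains $A'\times Y$. Then the halfspace $\mathbf a^Tx\le c-\max_{y\in Y}\mathbf b^Ty$ contains $A'$. It excludes $x$ whenever the first one excludes $(x,y(x))$. So a separation of the gadget gives a separation of $(A',B')$ with equally many halfspaces.
3. The constant polynomials $\pm\sigma$ lie in no slab. In any copy they give two outer points with $y=0$, whose midpoint is an inner point. □

We can now finish the lower bounds for $d\ge3$. A construction in a lower dimension can be used in an affine subspace of $\mathbb{R}^d$. If $n\le5$ and $N\le7n/6$, then $N=n$ and the planar construction suffices. Otherwise apply Lemma 3 to $G=\lfloor n/k\rfloor$ copies of a $(k,L)$-gadget.

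- If $n\ge6$ and $N\le7n/6$, use Lemma 2 with $k=2$. Then $G\ge5n/12$, and $N/L\le7n/18\le14G/15$.
- If $n\ge d$ and $N\le dn/30$, then $d\ge30$. Use Lemma 4 with $r=\lfloor(d-3)/4\rfloor$. Then $G\ge n/(6r)$ and $r+2\ge d/4$, so $N/L\le4G/5$.

In both cases the guarded copies satisfy the two assumptions of Lemma 1. The trap size is $O_d(1)$, and $u\le K^c$ with $c=c(d)$. Choose the largest odd $K$ with $K^c\le1/(30\varepsilon)$. Lemma 1 gives $M=\Omega_d(n\ln(1/\varepsilon)/\varepsilon)$.

We turn to the upper bounds. The cases with $\Lambda=n$ are classical: return any member of MINMAX$(d,n)$ that fits the sample. For $d=3$ use (1) and $h=O(n)$. For $d\ge4$ there are at most $2(2m+1)^{(d+1)n}$ labelings of $2m$ points. Double sampling gives $M=O_d((n\ln(n/\varepsilon)+\ln(1/\delta))/\varepsilon)$, and $n\ln n=O(h)$.

In the remaining cases we may assume that the inner label is known. Indeed, run the rule with parameters $\varepsilon/4$ and $\delta/2$ for both labels, returning a constant if it gets stuck. Keep the result that makes fewer errors on $O(\ln(1/\delta)/\varepsilon)$ fresh examples. By Chernoff's bounds this gives a rule with parameters $\varepsilon$ and $\delta$.

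Let first $d=2$. It is well known that greedy separation needs at most one side more than the optimum [12]. We use a version that is stable.

**Lemma 5.** *For each $z\in\mathbb{R}^2$ there is an $O(n)$-stable rule $\mathcal A_z$ that returns at most $n+1$ sides. For every nonempty sample, some sample point $z$ makes $\mathcal A_z$ return at most $n$ sides.*

*Proof.* Let $(A,B)$ be the sample. If $A$ is empty, return the constant outer label. Otherwise let $o$ be the lexicographically first point of $A$. Draw the ray from $o$ through $z$, or a fixed ray if $z=o$. Order $B$ by the counterclockwise angle from this ray, breaking ties by the distance from $o$.

Cut $B$ greedily into blocks. Each block is the longest initial segment of the remaining points whose convex hull avoids $\operatorname{conv}(A)$. For each block take the perpendicular bisector of a shortest segment between the two hulls. This line does not depend on the choice of the segment. Return the intersection of the halfplanes on the side of $A$, closed or open according to the inner label.

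To count the sides, separate the sample by a polygon $\{x:\max_{a\le n}\mathbf w_a^T(x-o)\le1\}$. The directions from $o$ split into at most $n$ half-open arcs, on each of which one index attains the maximum. The outer points of one arc can be separated from $A$ by a line. The ray divides at most one arc, and the greedy partition has the fewest blocks among all partitions into separable consecutive blocks. So there are at most $n+1$ blocks. If $z$ is the first outer point of an arc, there are at most $n$. If $B$ is empty, there are none.

For stability, keep $o$ and the following examples for each block:

- at most six points, from $A$ and from the block, whose two hulls contain the ends of the shortest segment;
- the first point of the next block, if there is one;
- in that case, at most six points showing that the block, extended by this point, has a hull meeting $\operatorname{conv}(A)$.

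On a subsample containing these points the order is unchanged. Each block remains separable, and it still cannot be extended by the next point. Hence the blocks are cut at the same places and give the same lines. □

For $N=n+1$ fix $z$ and apply (2). For $N=n$ use a sample point $z$ provided by the lemma. If we condition on the $j$-th example and take it as $z$, the rule is $\ell$-stable in the other examples, with $\ell=O(n)$. So the probability of failure is at most $m4^\ell e^{-\varepsilon(m-1)/4}$. This is at most $\delta$ for some $m=O((n+\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon)$. The planar case of Theorem 1 is proved.

For $d\ge3$ there is no cyclic order to follow. The next theorem replaces it.

**Theorem 2.** *Let $d\ge3$ and $n\ge2$. Put $N_0=(d+1)n$ if $d\ge4$, and $N_0=Cn$ with a suitable absolute constant $C$ if $d=3$. There is an integer $K$ with $\ln K=O_d(h)$ that has the following property.*

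*Whenever $n$-hedra $P_1,\dots,P_K$ all avoid a finite set $Q\subset\mathbb{R}^d$, one can select at most $3d^2$ of them whose consensus is contained in an $N_0$-hedron avoiding $Q$.*

For $d\ge4$ we need a Helly-type lemma. Its proof combines duality, as used by Alon and Kleitman [13], with a counting argument in the style of Matoušek [14].

**Lemma 6.** *There is an $s=n^{O_d(1)}$ with the following property. Let $\mathcal F$ be a family of $n$-hedra and let $Q$ be finite. If every subset of $Q$ with at most $s$ points is avoided by a member of $\mathcal F$, then $Q$ is avoided by the intersection of at most $d+1$ members.*

*Proof.* Let $t=2(d+2)(d+1)^{d+1}(2n)^d+1$. Choose $s=n^{O_d(1)}$ so that every distribution on $Q$ has a $(1/t)$-net of size at most $s$ for $n$-hedra. A member of $\mathcal F$ avoiding the net has measure below $1/t$. There are finitely many traces on $Q$, so the minimax theorem applies. It gives a random member $F$ such that $\Pr(x\in F)\le1/t$ for every $x\in Q$.

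Suppose that the conclusion is false, and take independent copies $F_1,\dots,F_t$ of $F$. For each set $I$ of $d+1$ indices choose $x_I\in Q\cap\bigcap_{i\in I}F_i$, depending only on these $d+1$ members. The expected number of further members containing $x_I$ is at most 1. So with probability at least $1/2$ there is at most one.

Fix an outcome in which this happens for at least half of the sets $I$. For these sets the pattern $\{j:x_I\in F_j\}$ contains $I$ and has at most $d+2$ elements. Thus one pattern belongs to at most $d+2$ of them. On the other hand, $tn$ halfspaces of $\mathbb{R}^d$ produce at most $\sum_{i\le d}\binom{tn}i\le(2tn)^d$ membership patterns. Therefore

$$\frac1{2(d+2)}\Big(\frac t{d+1}\Big)^{d+1}\le(2tn)^d,$$

contrary to the choice of $t$. □

*Proof of Theorem 2.* Consider first $d\ge4$. Take $s$ from Lemma 6 and put $K=(d+1)(s+1)^{(d+1)n}+1$. Then $\ln K=O_d(n\ln n)=O_d(h)$. Write $P_i=H_{i1}\cap\dots\cap H_{in}$ with closed halfspaces $H_{ia}$. Let $\mathcal F$ consist of the $n$-hedra that contain the consensus of some $d+2$ of the $P_i$.

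Let $X\subseteq Q$ have at most $s$ points. By Sauer's lemma the tuple $(X\setminus H_{i1},\dots,X\setminus H_{in})$ takes at most $(s+1)^{(d+1)n}$ values. So it has the same value $(X_1,\dots,X_n)$ for some $d+2$ indices $i$, and the sets $X_a$ cover $X$. For each $a$ merge the corresponding $d+2$ halfspaces $H_{ia}$ into one that avoids $X_a$. The intersection of the $n$ merged halfspaces belongs to $\mathcal F$ and avoids $X$.

By Lemma 6, an intersection of at most $d+1$ members of $\mathcal F$ avoids $Q$. This is a $(d+1)n$-hedron. It contains the consensus of the at most $(d+1)(d+2)\le3d^2$ polyhedra involved.

Now let $d=3$. Here $h=O(n)$, so the previous $K$ is too large. We use planarity and take $K=24$. Call an open halfspace *safe* if it avoids the consensus of $P_1,\dots,P_{24}$. We have to cover $Q$ by $O(n)$ safe halfspaces. By merging, each point of $Q$ lies in one. Call two points of $Q$ *adjacent* if some safe halfspace contains both.

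Let $X\subseteq Q$ contain no adjacent pair. Then $X$ is in convex position. The graph of $\operatorname{conv}(X)$ has at most $3|X|$ edges, and the vertices in any open halfspace induce a connected subgraph. For each $i$, the complements of the $n$ halfspaces of $P_i$ cover $X$. Hence at least $|X|-n$ edges have both ends in one of these complements. No edge does so for five values of $i$, since merging would make its ends adjacent. Thus $24(|X|-n)\le12|X|$, that is,

$$|X|\le2n.\tag{3}$$

We pass to the fractional version of (3) by sampling, as Chan and Har-Peled [15] do for pseudo-disks. Note first that at most $7|Y|$ two-point subsets of a finite set $Y\subset\mathbb{R}^3$ are traces of open halfspaces. If both points are vertices of $\operatorname{conv}(Y)$, they form one of at most $3|Y|$ edges. A point that is not a vertex lies in the hull of at most four fixed vertices, and its partner must be one of them.

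Give the points of $Q$ weights $w_x\ge0$ with sum $\tau$, such that every safe halfspace has weight at most 1. Put each $x$ into $Y$ independently with probability $w_x/2$. An adjacent pair $\{x,x'\}$ is the trace on $Y$ of a safe halfspace with probability at least $w_xw_{x'}/8$. Hence the sum of $w_xw_{x'}$ over the adjacent pairs is at most $28\tau$.

Now sample with probabilities $w_x/56$, and delete one point from each adjacent pair. On average at least $\tau/56-28\tau/56^2=\tau/112$ points remain. By (3), $\tau\le224n$.

By linear programming duality, finitely many safe halfspaces can be given total weight at most $224n$ so that each point of $Q$ is covered with weight at least 1. We round this cover with nets, as in [9]. Represent their traces on $Q$ by halfspaces of the forms $x_3>ax_1+bx_2+c$ and $x_3<ax_1+bx_2+c$. Each point of $Q$ receives weight at least $1/2$ from one of the two forms. Within one form, the triples $(a,b,c)$ covering a given point make up a halfspace of $\mathbb{R}^3$. So two $1/(448n)$-nets, one for each form, select $O(n)$ safe halfspaces that cover $Q$. □

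Lemma 6 also has the following consequence, which is not needed for Theorem 1.

**Corollary 1.** *Let $d\ge3$ and $n\ge2$. There is a $t=n^{O_d(1)}$ such that a labeled set in $\mathbb{R}^d$ can be separated by a $(d+1)n$-hedron, provided that each of its subsets of at most $t$ points can be separated by an $n$-hedron. For no value of $t$ can $(d+1)n$ be replaced by a number below $d\lfloor n/2\rfloor$.*

*Proof.* Let $X\subseteq B$ have at most $s$ points. For each subset of at most $d+1$ points of $X$ whose hull meets $\operatorname{conv}(A)$, choose at most $d+1$ points of $A$ that witness this. Together with $X$ these are $n^{O_d(1)}$ points, so an $n$-hedron separates them. By Carathéodory's theorem, the part of $X$ excluded by one of its halfspaces has a hull disjoint from $\operatorname{conv}(A)$. Hence some $n$-hedron contains $A$ and avoids $X$. Apply Lemma 6 to the $n$-hedra containing $A$.

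For the second statement take the slab construction from the proof of Lemma 4, with $r=d-2$ and $K>rt$. Apply Lemma 3 to $\lfloor n/2\rfloor$ copies of it. □

The last ingredient says that two independently trained classifiers rarely err at the same point. In expectation this is due to Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [16]. For the high-probability question see also [17]. We claim no novelty for the lemma, but we prove the form that we need.

**Lemma 7.** *Let $q\ge1$ be an integer. Let $E_1,E_2$ be independent random members of a family of VC dimension at most $q$. Suppose that each of them avoids its own sample of $m$ independent points from $\mu$. Then, with an absolute constant $C_1$,*

$$\Pr\big(\mu(E_1\cap E_2)>C_1q/m\big)\le e^{-q}.$$

*Proof.* Put $\lambda=(m/q)\mu$, and let $E$ be either of the two random sets. For a random variable $Z$ write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$.

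Fix a measurable set $D$. Among $2m$ sample points consider those in $D$. The expected number of traces on them is at most

$$\sum_{i\le q}\frac{(2q\lambda(D))^i}{i!}\le e^q(1+2\lambda(D))^q.$$

For $t\ge8$, double sampling gives $\Pr(\lambda(E\cap D)\ge t)\le2\big(e(1+2\lambda(D))2^{-t/2}\big)^q$. Integrating this tail we get

$$\|\lambda(E\cap D)\|_{4q}=O\big(\ln(2+\lambda(D))\big).$$

Let $\omega\ge0$ satisfy $\int\omega^2d\lambda\le1$, and let $1/2\le\theta\le1$. The sets $D_j=\{\omega>2^{-j}\}$ have $\lambda(D_j)\le4^j$, and

$$\int_E\omega^\theta d\lambda\le1+\sum_{j\ge1}2^{(1-j)/2}\lambda(E\cap D_j).$$

Hence there is an absolute constant $c\ge1$ with

$$\Big\|\int_E\omega^\theta d\lambda\Big\|_{4q}\le c.\tag{4}$$

We claim that for $1\le k\le q$ and every bounded function $w\ge0$ of $k$ variables,

$$\Big\|\int_{E^k}w\,d\lambda^k\Big\|_{4q/k}\le c^k\Big(\int w^2d\lambda^k\Big)^{1/2}.\tag{5}$$

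For $k=1$ this is (4). For $k\ge2$ normalize $\int w^2d\lambda^k=1$ and put

$$p=\frac{4q}{k-1},\qquad\omega(x)=\Big(\int w(x,\cdot)^2d\lambda^{k-1}\Big)^{1/2},\qquad Z(x)=\frac1{\omega(x)}\int_{E^{k-1}}w(x,\cdot)\,d\lambda^{k-1},$$

with $Z(x)=0$ if $\omega(x)=0$. By induction $\|Z(x)\|_p\le c^{k-1}$ for every $x$. Since $p\ge4$, the number $\theta=(p-2)/(p-1)$ lies in $[1/2,1]$. Hölder's inequality gives

$$\int_{E^k}w\,d\lambda^k=\int_E\omega Z\,d\lambda\le\Big(\int\omega^2Z^pd\lambda\Big)^{1/p}\Big(\int_E\omega^\theta d\lambda\Big)^{1-1/p}.$$

The first factor has $p$-norm at most $c^{k-1}$. By (4) the second has $4q$-norm at most $c$. Since $1/p+1/(4q)=k/(4q)$, another use of Hölder's inequality proves (5).

Finally let $\pi_i(x_1,\dots,x_q)=\Pr(x_1,\dots,x_q\in E_i)$. Then $\int\pi_i^2d\lambda^q=\mathbb E\int_{E_i^q}\pi_i\,d\lambda^q$. So (5) with $k=q$ gives $\int\pi_i^2d\lambda^q\le c^{2q}$. By independence and the Cauchy-Schwarz inequality,

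$$\mathbb E\,\lambda(E_1\cap E_2)^q=\int\pi_1\pi_2\,d\lambda^q\le c^{2q}.$$

Markov's inequality proves the lemma with $C_1=ec^2$. □

It remains to construct the rule for $d\ge3$ and $N=2N_0$. Let $T$ be the inner region of the target, and take $K$ from Theorem 2. Let $q$ be an integer that is at least $\ln(3K^2/\delta)$ and at least the VC dimension of $N_0$-hedra. We can take $q=O_d(h+\ln(1/\delta))$.

Let $m>64\ln K$. There are sets $J_1,\dots,J_K\subseteq\{1,\dots,m\}$ with $|J_i\setminus J_j|\ge m/8$ for all $i\ne j$. Indeed, by Hoeffding's inequality uniformly random subsets fail with probability at most $K^2e^{-m/32}<1$. Fix such sets. One *round* of the rule consists of the following steps.

1. Draw two samples $S$ and $S'$ of size $m$. Let $Q$ be the set of outer points of $S'$.
2. For each $i$ choose an $n$-hedron $P_i$ that avoids $Q$ and contains the inner points of $S$ with index in $J_i$. The choice depends only on these data.
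3. Let $F$ be the $N_0$-hedron given by Theorem 2. If the inner label is $-1$, enlarge it slightly to an open polyhedron that still avoids $Q$.

For $i\ne j$ condition on $S'$ and on the examples of $S$ with index in $J_i\cap J_j$. Then $T\setminus P_i$ and $T\setminus P_j$ are independent, and each avoids its own sample of at least $m/8$ points. By Lemma 7 and a union bound, with probability at least $1-K^2e^{-q}$ all their pairwise intersections have measure at most $8C_1q/m$. A point of $T\setminus F$ is omitted by two of the at most $3d^2$ selected polyhedra. Hence on this event

$$\mu(T\setminus F)=O_d(q/m).$$

Perform two independent rounds, with results $F$ and $F'$, and return the classifier with inner region $F\cap F'$. It belongs to MINMAX$(d,2N_0)$, and its error probability is at most

$$\mu(T\setminus F)+\mu(T\setminus F')+\mu\big((F\setminus T)\cap(F'\setminus T)\big).$$

The sets $F\setminus T$ and $F'\setminus T$ are independent, and each avoids the sample $S'$ of its own round. So Lemma 7 bounds the last term too. With probability at least $1-(2K^2+1)e^{-q}\ge1-\delta$, the error probability is $O_d(q/m)$. The rule uses $4m$ examples, so $M=O_d((h+\ln(1/\delta))/\varepsilon)$. This proves Theorem 1, with $C_0=2C$. □
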